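# On the Latency of Hot Data behind Erasure-Coded Cold Traffic in Wide Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file stored with an $(n,k_1)$ MDS code of low rate can be read from $n$ idle exponential servers in mean time about $1/N$, where $N=n/k_1$. We ask how much of this speed-up survives when the servers also carry a cold class of code rate $\alpha$. For FCFS and non-preemptive priority, the bounds of Kumar, Tandon and Clancy place the hot latency between $1/N$ and, at best, a constant. We close this gap to first order in the exponent. We assume Poisson arrivals of fixed rates, unit-mean exponential fragment reads for both classes, and $n\to\infty$ with $k_1\le n^\beta$ for some $\beta<1$. Let $\alpha<1$. If the server utilization is below $\alpha$, the FCFS latency is $N^{-1}\exp((\kappa+o(1))\sqrt{\ln N})$, for a constant $\kappa>0$ that we identify. If the utilization is strictly between $\alpha$ and $1$, it is $N^{-\gamma+o(1)}$ for an explicit $\gamma<1$. Under non-preemptive priority, the factor multiplying $1/N$ has the same form with $N$ replaced by $\sqrt N$. As a by-product, all $n$ servers of a stable M/M/1 fork-join queue at fixed load are busy with probability $n^{-1}\exp((\kappa+o(1))\sqrt{\ln n})$.

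**Index Terms.** Erasure codes, fork-join queues, multi-class systems, latency lower bounds, phase transition.

## I. Introduction

A distributed storage system (DSS) often keeps small, popular objects with high redundancy on the same disks as large objects with little redundancy. Kumar, Tandon and Clancy [1] modeled this by a multi-class fork-join system. Class $i$ uses an $(n,k_i)$ MDS code, each request is sent to all $n$ servers, and it leaves after $k_i$ replies. They bounded the mean latency of each class under first-come-first-serve (FCFS), non-preemptive priority (N-PQ) and preemptive priority (PQ) scheduling.

Their bounds are far apart when the classes have very different codes. Suppose that a hot request needs one reply and a cold request needs $n/2$. The upper bound makes the hot request wait for entire cold requests, and stays bounded away from zero as $n$ grows. The lower bound gives about $1/n$, as if there were no cold traffic. A natural guess is that the lower bound has the right order, because on average a constant fraction of the servers is idle.

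This guess is wrong even at arbitrarily light cold load. All servers see the same cold arrivals, and the mean hot latency is dominated by rare arrival patterns that leave almost no server free. The contributions below concern two classes with equal fragment sizes, exponential reads and fixed arrival rates, in the limit of Assumption A.

- We determine the factor by which the FCFS lower bound of [1] can be raised. It is $\exp((\kappa+o(1))\sqrt{\ln N})$ when the utilization is below the cold code rate, and $N^{1-\gamma+o(1)}$ when it is above. We prove matching lower and upper bounds in both cases.
- We show that non-preemptive priority does not remove this loss. It divides $\kappa$ by $\sqrt2$ and the exponent $1-\gamma$ by $2$.
- We obtain the lower tail of the number of servers with no cold work. For the classical fork-join queue, this gives the asymptotics of the fastest sub-tasks of a job.

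## II. Related Work

Joshi, Liu and Soljanin [2] gave split-merge and stage-by-stage bounds for the single-class $(n,k)$ system. Parag, Bura and Chamberland [3] refined its analysis through a tandem representation. Gao, Iravani and Perry [4] recently studied its stability with heterogeneous servers. The multi-class bounds are due to [1], and the FCFS bounds are presented again in the monograph [5, Sec. 3.4]. We know of no sharper bounds for the regime studied here.

For the classical $(n,n)$ queue, most work concerns the slowest sub-task. Its mean delay is of order $\ln n$, as it would be for independent queues [6], [7]. See [8] for finer many-server limits. The closest work on the faster sub-tasks is by Wang, Li, Shen and Zhou [9], who write the mean of the $k$th smallest sojourn time as a signed combination of means of maxima. They report that the resulting approximations lose control for small $k$, which is the range of our Corollary 1. Asymptotic independence of queues is known in models where each job visits a small subset of the servers [10], [11]. Here every job visits all servers, and independence predicts the wrong order of magnitude.

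Our proofs condition on the arrivals and study the probability that a server's service process stays above them. Mallein and Miłoś [12] studied the typical long-time decay of such a probability for centered random walks. We need instead its rare small values, which at low load come from very short times. The polytope that appears is that of Stanley and Pitman [13]. We also use the standard Cramér–Lundberg change of measure [14] and an exponential drift argument in the style of Hajek [15].

## III. System Model

We use the $(n,k_1,k_2)$ system of [1]. Class 1 is *hot* and class 2 is *cold*. Their jobs arrive in independent Poisson streams of rates $\lambda_1$ and $\lambda$. A job places one sub-task at each server. When $k_i$ servers have read their fragments of a class-$i$ job, it leaves, and its other sub-tasks are removed at once, including those in service.

Both classes have the same fragment size, and read times are independent exponentials of mean $1$. In the notation of [1], $l_1/k_1=l_2/k_2$ and $\mu_1=\mu_2=1$. As in the analysis of [1], there is no wake-up delay. Servers do not idle when they have work, and they serve each class in order of arrival. Under N-PQ and PQ the hot class has priority.

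**Assumption A.** The numbers $\lambda_1\ge0$, $\lambda>0$, $\alpha\in(0,1]$ and $\beta\in[0,1)$ are fixed, and
$$n\to\infty,\qquad 1\le k_1\le n^\beta,\qquad k_2/n\to\alpha,\qquad \alpha\lambda<1 .$$
If $\alpha=1$, we also require $\lambda_1+\lambda<1$.

The server utilization $(\lambda_1k_1+\lambda k_2)/n$ tends to $\alpha\lambda$. It is below the cold code rate exactly when $\lambda<1$.

**Definition 1.** $T_{\mathcal P}$ is the mean latency of a hot job that arrives to the stationary system under policy $\mathcal P$. This is meaningful also when $\lambda_1=0$. With $N=n/k_1$, the *slowdown* is $NT_{\mathcal P}$.

In an empty system the mean hot latency is $\sum_{j=n-k_1+1}^n1/j=(1+o(1))/N$, so the slowdown measures the cost of sharing the servers.

**Definition 2.** A server is *free* if it holds no cold sub-task, waiting or in service. $F$ is the stationary number of free servers. $Q_i$ is the number of class-$i$ jobs present, and $Q=Q_1+Q_2$.

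A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, and an event is negligible if its probability is. Constants $c,C>0$ do not depend on $n$.

## IV. Preliminaries

### A. Existing Bounds

Let $h=\ln\frac1{1-\alpha}$. Under Assumption A with $\alpha<1$, the bounds stated in Theorems 1 and 2 of [1] become
$$\frac{1+o(1)}N\le T_{\rm FCFS}\le\frac{\lambda h^2}{2(1-\lambda h)}+o(1),\qquad \frac{1+o(1)}N\le T_{\text{N-PQ}}\le\frac{\lambda h^2}2+o(1).\tag{1}$$
The FCFS upper bound requires $\lambda h<1$. We use (1) only for comparison. Under PQ the hot class sees a single-class system, and the bounds of [2] give $NT_{\rm PQ}\to1$.

### B. Clock Representation

Give each server an independent Poisson clock of rate $1$. At a tick, the server completes its sub-task in service. If it is idle, the tick is *lost*.

Fix a time window. A server is *clean* if it reads no hot fragment in the window. If $H$ hot jobs leave during the window, then
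$$\#\{\text{servers that are not clean}\}\le k_1(H+1).\tag{2}$$
Indeed, each departed hot job was read by $k_1$ servers. A server that has read a remaining hot job has also read the oldest remaining one, and fewer than $k_1$ servers have done so.

Let $a(u)$ and $X_j(u)$ count the cold arrivals and the ticks of server $j$ in $[-u,0]$. Queue lengths at time $-s$ are taken just before that time. A server that is clean on $[-s,0]$ is free at time $0$ if
$$X_j(s)\ge Q_2(-s)+a(s)\quad\text{and}\quad X_j(u)\ge a(u)\ \text{ for all }u\le s.\tag{3}$$
This is Lindley's formula: each tick removes a cold sub-task if one is present, and cancellations only remove more.

A server is *$d$-regular* if its number of ticks in every subinterval of the window is within $d$ of the length of that subinterval. The following deterministic lemma is proved in Appendix A.

**Lemma 1.** Let $v\ge1$, and suppose that at least $vk_2$ servers are clean and $d$-regular on $[0,L]$. Let $A(s,t]$ count cold arrivals. Under each of the three policies, for $t\le L$,
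$$Q_2(t)\le\max\Big\{Q_2(0)+A(0,t]-vt,\ \sup_{0\le s\le t}\big(A(s,t]-v(t-s)\big)\Big\}+5vd .$$

We always take $L\to\infty$ and $d=L^{3/5}$. By Kolmogorov's inequality, a server is then irregular with probability at most $4L^{-1/5}$. Fix $v<1/\alpha$. By Hoeffding's inequality, outside a negligible event depending only on the clocks, at least $vk_2+cn$ servers are regular. The hypothesis of Lemma 1 then holds whenever all but $o(n)$ servers are clean.

### C. The Constants $\kappa$ and $\gamma$

For $0<a_1<\dots<a_m$, let
$$V(a)=\operatorname{vol}\{0<x_1<\dots<x_m:\ x_i\le a_i\text{ for all }i\},\qquad V(\emptyset)=1 .$$
This is the volume of the polytope of [13]. If $a$ is the concatenation of $a'$ and $a''$, the definition gives
$$a_1^m/m!\le V(a)\le\textstyle\prod_ia_i,\qquad V(a)\le V(a')V(a''),\qquad V(ta)=t^mV(a).\tag{4}$$
For $z\in(0,1)$ and $\ell>0$, put
$$Z(z,\ell)=1+\sum_{m\ge1}z^m\int_{1<a_1<\dots<a_m\le e^\ell}\frac{da}{V(a)},\qquad \psi_\ell(z)=\frac{\ln Z(z,\ell)}\ell,\qquad \psi=\sup_\ell\psi_\ell .$$
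By scaling, $(1,e^\ell]$ may be replaced by any interval whose endpoints have ratio $e^\ell$. For $\lambda<1$, define
$$\Psi(\lambda)=\int_0^\lambda\frac{\psi(z)}z\,dz,\qquad \kappa=2\sqrt{\Psi(\lambda)} .$$

**Lemma 2.** The series $Z(z,\ell)$ converges for $z<1$, and $\psi_{2^i}\uparrow\psi$. The function $\Psi$ is finite and continuous on $(0,1)$. Moreover $\kappa\ge2\sqrt\lambda$, and $\kappa\le2\sqrt{\ln\frac1{1-\lambda}}$ if $\lambda\le\frac12$.

The proof is in Appendix B.

For $y\in(0,1)$, let $\vartheta(y)$ be the positive root of $y(e^\vartheta-1)=\vartheta$. This function is continuous and strictly decreasing. For $1<\lambda<1/\alpha$, define
$$\gamma=\vartheta(\alpha\lambda)/\vartheta(\alpha)\in(0,1).$$

## V. Main Results

To state both regimes together, write
$$\Phi(M)=\begin{cases}\exp(\kappa\sqrt{\ln M}),&\lambda<1,\\ M^{1-\gamma},&\lambda>1.\end{cases}$$
When $M$ is at least a fixed positive power of $n$, the expression $\Phi(M)^{1+o(1)}$ absorbs any power of $\ln n$.

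### A. Main Results

**Lemma 3.** Under Assumption A and each of the three policies, the system is positive recurrent for large $n$. In steady state,
$$\mathbb P(Q\ge x)\le Cn\exp\big(-cx/(\ln n)^{1/4}\big)\qquad\text{for all }x\ge0 .$$

In particular, $\mathbb E[Q;\,Q>(\ln n)^{4/3}]$ is negligible.

**Theorem 1.** Under Assumption A with $\lambda\ne1$, the mean hot latency is as follows.

- FCFS scheduling:
$$T_{\rm FCFS}=\Phi(N)^{1+o(1)}/N .$$
- Non-preemptive priority scheduling:
$$T_{\text{N-PQ}}=\Phi(\sqrt N)^{1+o(1)}/N .$$

Theorem 1 is derived from the lower tail of the number of free servers.

**Theorem 2.** Let Assumption A hold with $\lambda\neq1$, and let $n^{\varepsilon_0}\le M\le N$ for a fixed $\varepsilon_0>0$. Under each of the three policies, both
$$M\,\mathbb P(F<n/M)\qquad\text{and}\qquad\sup_{1\le y\le M}y\,\mathbb P(F<n/y)$$
equal $\Phi(M)^{1+o(1)}$.

Now take $\lambda_1=0$ and $k_2=n$. Under FCFS, a cold job behaves like a hot job until its $k_1$th read. This gives the following consequence.

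**Corollary 1.** Consider the classical fork-join queue with $n$ unit-rate exponential servers and Poisson arrivals of fixed rate $\lambda\in(0,1)$. All servers are busy with probability
$$n^{-1}\exp\big((\kappa+o(1))\sqrt{\ln n}\big).$$
For $k\le n^\beta$ with fixed $\beta<1$, the $k$th smallest of a job's $n$ sojourn times has mean
$$(k/n)\exp\big((\kappa+o(1))\sqrt{\ln(n/k)}\big).$$

We prove Theorem 1 for FCFS first, and then Theorem 2. Lemma 3 and the N-PQ case are proved in Appendices C and D.

### B. Proof of Theorem 1 for FCFS Scheduling

*1) Lower bound.* Call a job of either class *young* until $k_1$ of its fragments have been read. Under FCFS the length of this period does not depend on the job's class, so its mean is $T_{\rm FCFS}$.

If no job is young, the latest arrival has been read by at least $k_1$ servers, and these servers are idle. Little's law therefore gives
$$(\lambda_1+\lambda)T_{\rm FCFS}\ge\mathbb P(F<k_1).$$
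Apply Theorem 2 with $M=N$.

*2) Upper bound.* Condition on the state found by a tagged hot job. Until it leaves, at least $n-k_1\ge n/2$ servers work on it or on older jobs. These jobs need at most $n(Q+1)$ reads. So the conditional mean latency is at most $2(Q+1)$.

If $F\ge2k_1$, at least $F/2$ of the initially free servers work on the tagged job or on older *hot* jobs. These need at most $k_1(Q+1)$ reads, so the conditional mean is at most
$$2(Q+1)k_1/F.\tag{5}$$
In all cases it is therefore at most $4(Q+1)N^{-1}\min\{n/F,N\}$. By Theorem 2,
$$\mathbb E\min\{n/F,M\}\le1+\int_1^M\mathbb P(F<n/y)\,dy\le\Phi(M)^{1+o(1)}.\tag{6}$$
Take $M=N$, and use Lemma 3 to replace $Q$ by $(\ln n)^{4/3}$. ∎

### C. Two Estimates for a Single Server

Let $a_1<a_2<\cdots$ and $x_1<x_2<\cdots$ be independent Poisson processes on $(0,\infty)$, of rates $\lambda<1$ and $1$. They represent the ages of the cold arrivals and of one server's ticks. Put
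$$p=\mathbb P(x_i\le a_i\text{ for all }i\mid a).$$
Equivalently, $p$ is the conditional probability that $X_j(u)\ge a(u)$ for all $u$.

**Lemma 4.** For $\lambda<1$, the moment $\mathbb E\,p^{-(1-\eta)}$ is finite for every $\eta\in(0,1)$. As $\eta\downarrow0$, it is at most $\exp((\Psi(\lambda)+o(1))/\eta)$.

*Proof.* Fix $\delta\in(\lambda,1)$ and $\ell$ such that $r=\delta(1-e^{-\ell})>\lambda$. Partition $(0,\infty)$ into the *near* intervals $(e^{-(j+1)\ell},e^{-j\ell}]$ and the *far* intervals $(\delta^{-j},\delta^{-j-1}]$, for $j\ge0$.

For an interval $B$ of the partition, let $p_B$ be the conditional probability that the arrivals in $B$ can be matched to distinct ticks in $\delta B$, with each tick no larger than its arrival. The intervals $\delta B$ are disjoint. Hence $p\ge\prod_Bp_B$, and the factors are independent.

*Far intervals.* Let $\nu=|\delta B|$ and $\zeta=\lambda/\delta<1$. The number $m$ of arrivals in $B$ is Poisson with mean $\zeta\nu$, and $p_B=\mathbb P(\mathrm{Poi}(\nu)\ge m\mid m)$. Since $\zeta e^{1-\zeta}<1$, we can choose $\sigma<1$ with $\zeta^\sigma e^{1-\zeta}<1$. For $m>\sigma\nu$, bound the Poisson tail below by its first term. This gives
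$$\mathbb E\,p_B^{-1}\le\frac1{\mathbb P(\mathrm{Poi}(\nu)\ge\sigma\nu)}+\sum_{m>\sigma\nu}e^{(1-\zeta)\nu}\zeta^m=1+O(1/\nu).$$
The lengths $\nu$ grow geometrically. So the far intervals together contribute a bounded factor, uniformly in $\eta$.

*Near intervals.* Let $B=(te^{-\ell},t]$ contain the $m$ arrivals $a$, and put $w=\delta te^{-\ell}$. Consider the polytope defining $V(a-w)$. The coordinatewise map $x\mapsto w+rx$ sends it to valid tick configurations in $\delta B$, because $w+rt=\delta t$. Thus
$$p_B\ge e^{-|B|}r^mV(a-w).$$
We have $V(a-w)^\eta\le t^{\eta m}$. The points $a-w$ range over an interval whose endpoints have ratio at most $e^{\ell'}$, where $\ell'=\ell+\ln\frac1{1-\delta}$. Therefore
$$\mathbb E\,p_B^{-(1-\eta)}\le e^{|B|}Z(\lambda t^\eta/r,\ell')\le\exp\big(|B|+\ell'\psi(\lambda t^\eta/r)\big).$$
Since $\psi$ is nondecreasing,
$$\sum_{j\ge0}\psi(\lambda e^{-\eta\ell j}/r)\le\psi(\lambda/r)+\frac{\Psi(\lambda/r)}{\eta\ell}.$$
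This proves finiteness, and shows that
$$\limsup_{\eta\downarrow0}\ \eta\ln\mathbb E\,p^{-(1-\eta)}\le(\ell'/\ell)\,\Psi(\lambda/r).$$
Let $\ell\to\infty$ and then $\delta\uparrow1$. ∎

**Lemma 5.** Fix $\lambda<1$ and $\tau\in(0,1]$, and let $a^\tau$ be the arrivals in $(0,\tau]$. As $M\to\infty$,
$$\mathbb P\big(V(a^\tau)\le1/M\big)\ge M^{-1}\exp\big((\kappa-o(1))\sqrt{\ln M}\big).$$

*Proof.* Fix $\ell$ and $\varepsilon\in(0,\frac13)$. Put $f(u)=\psi_\ell(\lambda e^{-u})$ and $\Psi_\ell=\int_0^\infty f(u)\,du$. Set
$$\eta=\sqrt{\frac{\Psi_\ell}{(1-2\varepsilon)\ln M}},\qquad J=\lceil\eta^{-3/2}\rceil,\qquad t_j=\tau e^{-j\ell},\qquad z_j=\lambda e^{-\eta\ell j}.$$
For $0\le j<J$, let block $j$ consist of the $m_j$ arrivals $a^{(j)}$ in $(t_{j+1},t_j]$. Define
$$Y=-\sum_j\ln V(a^{(j)}),\qquad S=\sum_jj\ell\,m_j,\qquad G=\{Y\le(1-\varepsilon)\ln M\}.$$

On $G$ we have $e^Y/M\le M^{-\varepsilon}\le t_J$ for large $M$. By (4), any arrival in $(0,e^Y/M]$ then forces $V(a^\tau)\le1/M$. The arrivals in $(0,t_J]$ are independent of the blocks, so
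$$\mathbb P\big(V(a^\tau)\le1/M\big)\ge\frac\lambda{2M}\,\mathbb E[e^Y;G].\tag{7}$$

Let $\tilde{\mathbb P}$ make the blocks independent, giving block $j$ the density $z_j^m/(V(a)Z(z_j,\ell))$ on $m$-point configurations. Its true density is $\lambda^me^{-\lambda(t_j-t_{j+1})}$. Hence
$$\mathbb E[e^Y;G]\ge e^{-1}\prod_{j<J}Z(z_j,\ell)\cdot\tilde{\mathbb E}[e^{\eta S};G].\tag{8}$$

The power series $Z(\cdot,\ell)$ converges beyond $\lambda$. It follows that $\tilde{\mathbb E}m_j=-\ell f'(\eta\ell j)$ and $\tilde{\mathbb E}m_j^2\le Cz_j$, and that $f$ and $f'$ decay exponentially. Since $\eta J\to\infty$, Riemann sums give
$$\sum_{j<J}\ln Z(z_j,\ell)=\frac{\Psi_\ell+o(1)}\eta,\qquad \tilde{\mathbb E}S=\frac{-\int_0^\infty uf'(u)\,du+o(1)}{\eta^2}=\frac{\Psi_\ell+o(1)}{\eta^2}.$$
The variance of $S$ under $\tilde{\mathbb P}$ is $O(\eta^{-3})$. So $S/\ln M\to1-2\varepsilon$ in $\tilde{\mathbb P}$-probability.

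By the first inequality in (4),
$$Y\le S+\sum_j\big(m_j\ln(e^\ell/\tau)+\ln m_j!\big).$$
The last sum is nonnegative and has $\tilde{\mathbb P}$-mean $O(1/\eta)=o(\ln M)$. So, with $\tilde{\mathbb P}$-probability tending to one, $G$ holds and $S\ge(1-3\varepsilon)\ln M$. Now (7) and (8) give
$$\ln\big(M\,\mathbb P(V(a^\tau)\le1/M)\big)\ge\Big(\sqrt{1-2\varepsilon}+\frac{1-3\varepsilon}{\sqrt{1-2\varepsilon}}-o(1)\Big)\sqrt{\Psi_\ell\ln M}.$$
Let $\varepsilon\downarrow0$ and $\ell=2^i\to\infty$. By monotone convergence, $\Psi_\ell\to\Psi(\lambda)$. ∎

### D. Proof of Theorem 2

It suffices to bound the first quantity in the theorem from below and the second from above.

*1) Lower bound for $\lambda<1$.* Let $\tau=\alpha/2$. Outside a negligible event, the clocks tick fewer than $k_2$ times in total during $[-\tau,0]$. Then no cold job that arrived in this interval has left, so a free server has read all of them. Its tick ages must satisfy $x_i\le a_i$ whenever $a_i\le\tau$.

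The joint density of the first $m$ tick ages is at most $1$. Given the arrivals, a server therefore meets this condition with probability at most $V(a^\tau)$. By Markov's inequality,
$$\mathbb P(F<n/M)\ge\tfrac12\,\mathbb P\big(V(a^\tau)\le\tfrac1{2M}\big)-\text{negligible}.$$
Apply Lemma 5.

*2) A reduction for the upper bounds.* Use the window $[-L,0]$ with $L=(\ln n)^{3/2}$. Outside a negligible event, $Q(-L)\le(\ln n)^{4/3}=o(L)$ and at most $(\lambda_1+1)L$ hot jobs arrive in the window. By (2), the number of servers that are not clean is then at most $CLk_1\le CLn/y$, for every $y\le N$.

Consider a condition that involves only one server's ticks and the cold arrivals. Let $\pi$ be its probability given those arrivals. Suppose that, outside a negligible event, every clean server meeting the condition is free.

The number $U$ of servers meeting it is conditionally binomial, so $\mathbb E[(U+1)^{-1}\mid a]\le1/(n\pi)$. Markov's inequality yields, uniformly in $1\le y\le N$,
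$$\mathbb P(F<n/y)\le\mathbb E\min\Big\{1,\frac{CL}{y\pi}\Big\}+\text{negligible}.\tag{9}$$

*3) Upper bound for $\lambda<1$.* Outside a negligible event, $a(L)\le(1+\lambda)L/2$ and $X_j(L)\ge(3+\lambda)L/4$ for all $j$. The first part of (3) then holds with $s=L$, so we may take $\pi=p$ in (9). For $y\le M$ this gives
$$y\,\mathbb P(F<n/y)\le CL\,M^\eta\,\mathbb E\,p^{-(1-\eta)}+o(1).$$
Choose $\eta=\sqrt{\Psi(\lambda)/\ln M}$ and apply Lemma 4.

*4) Notation for $\lambda>1$.* For $v>\lambda$, put
$$\theta=\vartheta(1/v),\qquad \theta'=\vartheta(\lambda/v),\qquad \gamma_v=\theta'/\theta<1,$$
$$b_0=e^\theta=1+v\theta,\qquad b=\lambda e^{\theta'}=\lambda+v\theta'.$$
The processes $e^{\theta(X_j(u)-vu)}$ and $e^{\theta'(a(u)-vu)}$ are mean-one martingales in $u$. Used as likelihood ratios, they change the tick rate to $b_0$ and the arrival rate to $b$.

We have $v<b<b_0$. Both $b$ and $b_0$ exceed $v$, because $e^s>(e^s-1)/s$ for $s>0$. The function $g(s)=se^{-s/v}$ increases on $(0,v)$ and decreases afterwards, and $g(b)=g(\lambda)>g(1)=g(b_0)$.

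*5) Lower bound for $\lambda>1$.* Fix $v>1/\alpha$. Put $w=\ln(2M)/\theta$ and $t=w/(b-v)$. By Stirling's formula, the event $\mathcal A=\{a(t)\ge bt+1\}$ has probability
$$\exp\big(-(1+o(1))\,t\,(b\ln(b/\lambda)-b+\lambda)\big)=e^{-(1+o(1))\theta'w}=M^{-\gamma_v+o(1)}.$$

Number the cold arrivals in $[-t,0]$ chronologically. They leave in this order. Since $t=O(\ln n)$, the exponential maximal inequality shows that, outside a negligible event, the total number of ticks in $[-t,-u]$ is at most $n(t-u)+k_2$ for all $u\le t$. If job $i$ leaves at time $-u$, this total is at least $ik_2$. Hence $i\le v(t-u)+1$ for large $n$.

Let server $j$ be free at time $0$. Let $i$ be the last of these jobs that it did not read, and let $-u$ be the departure time of job $i$. If there is no such job, take $i=0$ and $u=t$. The server read all later jobs after time $-u$. So on $\mathcal A$,
$$X_j(u)\ge a(t)-i\ge vu+w .$$
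The event $\{\sup_u(X_j(u)-vu)\ge w\}$ has probability at most $e^{-\theta w}=1/(2M)$, and the clocks are independent of $\mathcal A$. Markov's inequality gives
$$\mathbb P(F<n/M)\ge\tfrac12\mathbb P(\mathcal A)-\text{negligible}.$$
Let $v\downarrow1/\alpha$.

*6) Upper bound for $\lambda>1$.* Fix $v\in(\lambda,1/\alpha)$, and note that $d=L^{3/5}=o(\ln n)$. Let $\xi=\sup_{u\ge0}(a(u)-vu)$. Let $q$ be the probability, given $a$, that an independent Poisson process of rate $b_0$ stays at or above $a(\cdot)$ forever. We claim that
$$\mathbb E[q^{-\gamma_v};\ \xi\ge i]\le Ce^{-\theta'i},\qquad i=0,1,2,\dots\tag{10}$$

To see this, change the rate of $a$ to $b$ until $a(u)-vu$ first reaches or exceeds $i$, and keep rate $\lambda$ afterwards. On $\{\xi\ge i\}$, the density of the old law with respect to the new one is at most $e^{-\theta'i}$. The new process is a thinning of a Poisson process of rate $b$, and adding arrivals decreases $q$. After rescaling time, Lemma 4 applies with arrival rate $b/b_0<1$ and $\eta=1-\gamma_v$. This proves (10). Since $\gamma_v\theta=\theta'$, summing over $i$ gives
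$$\mathbb E\big[(qe^{-\theta\xi})^{-\gamma_v};\ \xi\le(\ln n)^{4/3}\big]\le C(\ln n)^{4/3}.\tag{11}$$

Outside a negligible event, $Q_2(-L)+a(L)\le vL$ and Lemma 1 applies on $[-L,0]$. It yields
$$Q_2(-s)+a(s)\le\xi+vs+5vd\qquad\text{for all }s\le L .$$
Let $s_j$ be the first $s$ with $X_j(s)-vs\ge\xi+5vd$. By (3), we may use in (9) the condition that $s_j\le L$ and $X_j(u)\ge a(u)$ for all $u\le s_j$.

Change the tick rate to $b_0$. The overshoot at $s_j$ is at most $1$. If $\xi\le(\ln n)^{4/3}$, then $s_j>L$ has probability at most $e^{-cL}$ under the new rate, because $b_0>v$. For such $\xi$,
$$\pi\ge e^{-\theta(\xi+5vd+1)}\,(q-e^{-cL}).$$
By (10), the events $\{\xi>(\ln n)^{4/3}\}$ and $\{q<2e^{-cL}\}$ are negligible. Outside them, $\pi\ge n^{-o(1)}qe^{-\theta\xi}$. Now use $\min\{1,s\}\le s^{\gamma_v}$ in (9), and then (11):
$$y\,\mathbb P(F<n/y)\le n^{o(1)}M^{1-\gamma_v}\qquad(1\le y\le M).$$
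Let $v\uparrow1/\alpha$. ∎

## VI. Quantitative Results and Discussion

### A. How Far the Existing Bounds Can Be Improved

Under Assumption A, the slowdown is as follows. The PQ row is the known result recalled in Section IV-A.

| Policy | Lower bound of [1] | Utilization below $\alpha$ | Utilization above $\alpha$ |
|---|---|---|---|
| FCFS | $1+o(1)$ | $e^{(\kappa+o(1))\sqrt{\ln N}}$ | $N^{1-\gamma+o(1)}$ |
| N-PQ | $1+o(1)$ | $e^{(\kappa/\sqrt2+o(1))\sqrt{\ln N}}$ | $N^{(1-\gamma)/2+o(1)}$ |
| PQ | $1+o(1)$ | $1+o(1)$ | $1+o(1)$ |

The lower bounds in (1) can be raised by these factors and no further. The upper bounds in (1) are too large by a power of $N$. The hot arrival rate $\lambda_1$ affects none of the exponents.

### B. Impact of Light Cold Traffic

For $\lambda<1$, the slowdown under FCFS and N-PQ grows faster than every power of $\ln N$ and more slowly than every power of $N$. Treating the servers as independent M/M/1 queues of load $\lambda$ would predict the bounded FCFS slowdown $1/(1-\lambda)$.

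The constant $\kappa$ depends on $\lambda$ alone. Lemma 2 gives $0.63<\kappa<0.65$ at $\lambda=0.1$, and $1.41<\kappa<1.67$ at $\lambda=0.5$. The proof of Lemma 5 exhibits an arrival pattern that produces the slowdown. It consists of order $\sqrt{\ln N}$ very recent cold requests, spread over geometrically decreasing time scales.

### C. Impact of Utilization and Code Rate

When the utilization exceeds $\alpha$, no single server can keep up with the cold stream, and the system is stable only because of cancellations. A backlog of order $\ln N$ then suffices to occupy almost every server. The following values are for $\alpha=1/2$, where the FCFS upper bound in (1) requires utilization below about $0.72$.

| Utilization $\alpha\lambda$ | below 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $\lim\ln(1/T_{\rm FCFS})/\ln N$ | 1 | 0.75 | 0.54 | 0.34 | 0.16 |
| $\lim\ln(1/T_{\text{N-PQ}})/\ln N$ | 1 | 0.88 | 0.77 | 0.67 | 0.58 |

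## VII. Conclusions

We determined the slowdown of a low-rate hot class, to first order in its logarithm, in a wide two-class DSS with equal fragment sizes and exponential reads. Under FCFS and N-PQ, the slowdown is unbounded even for light cold traffic. It becomes polynomial once the utilization passes the cold code rate.

The results are asymptotic, and we have not quantified the $o(1)$ terms. We have also not treated the boundary $\lambda=1$, unequal fragment sizes, or other read-time distributions.

## Appendix: Remaining Proofs

### A. Proof of Lemma 1

Number the cold jobs chronologically, starting with those present at time $0$, and let $\bar A(t)=Q_2(0)+A(0,t]$. Let $D(t)$ count their departures. Let the *position* $R_j(t)$ count the cold jobs that server $j$ has read or that have left.

At a tick of a clean server, $R_j$ becomes $\min\{R_j+1,\bar A\}$. Then $D$ is set to the $k_2$th largest position, and every smaller position is raised to $D$. These updates are monotone. So $D$ can only decrease if we keep just the $g\ge vk_2$ clean regular servers and reset their positions to $0$ at time $0$. We work in this reduced system.

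Fix $j$ and $t$. Let $s\le t$ be the last time at which $R_j$ was raised by a cancellation, or $0$ if there is none. Write $X_j(u,t]$ for tick counts. Then
$$R_j(t)=\min\Big\{D(s)+X_j(s,t],\ \inf_{s\le u\le t}\big(\bar A(u)+X_j(u,t]\big)\Big\}.$$
Every other $R_i(t)$ is at least the same expression with $X_i$ in place of $X_j$. Regularity gives $R_i(t)\ge R_j(t)-2d$. Hence $0\le R_j-D\le2d$ at all times.

Now let $s\le t$ be the time of the last lost tick, or $0$ if there is none. If a tick was lost at $s$, then $D(s)\ge\bar A(s)-2d$. The total number of reads so far always equals $k_2D+\sum_j(R_j-D)$, and at least $g(t-s-d)$ reads occur in $(s,t]$. Thus $k_2(D(t)-D(s))\ge g(t-s-3d)$. Since $D$ is nondecreasing,
$$D(t)\ge D(s)+v(t-s-3d).$$
Subtracting this from $\bar A(t)$ proves the lemma. ∎

### B. Proof of Lemma 2

By (4), $Z(z,\ell+\ell')\ge Z(z,\ell)Z(z,\ell')$. Since $Z\ge1$, Fekete's argument gives $\psi_\ell\to\psi$ as $\ell\to\infty$, and the convergence is monotone along $\ell=2^i$. Also by (4), $Z(z,\ell)\ge e^{z\ell}$. So $\psi(z)\ge z$ and $\kappa\ge2\sqrt\lambda$.

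For finiteness, take $s>1$ with $sz<1$. Cut $(1,s^K]$ into the cells $(s^i,s^{i+1}]$, and put $\nu_i=s^i-s^{i-1}$. The configurations with $m_i$ points in cell $i$ have volume $\prod_i(s\nu_i)^{m_i}/m_i!$. For each of them, placing the corresponding $x$'s in $(s^{i-1},s^i]$ shows that $V(a)\ge\prod_i\nu_i^{m_i}/m_i!$. Hence
$$Z(z,K\ln s)\le(1-sz)^{-K},\qquad\psi(z)\le\frac{-\ln(1-sz)}{\ln s}.$$
So $\psi(z)/z$ is bounded on $(0,\lambda]$ for each $\lambda<1$, and $\Psi$ is finite and continuous.

For the last claim, let $\mathbb E_i$ denote the uniform average over the polytope of $(a_1,\dots,a_i)$, and put $x_0=0$. Then $V(a)=\prod_ie_i$, where $e_i=\mathbb E_{i-1}[a_i-x_{i-1}]$. Integrating out $x_i$ gives
$$\mathbb E_i[a_i-x_i]=\frac{\mathbb E_{i-1}[(a_i-x_{i-1})^2]}{2e_i}\ge\frac{e_i}2 .$$
Thus $e_i\ge d_i$, where $d_1=a_1$ and $d_i=a_i-a_{i-1}+d_{i-1}/2\le a_i$.

Substitute $w_1=\ln d_1$ and $w_i=\ln(2d_i/d_{i-1})$. Then $da/\prod_id_i=dw$, the $w_i$ are positive, and $\sum_iw_i\le\ell+m\ln2$. For any $y>0$,
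$$Z(z,\ell)\le\sum_{m\ge0}\frac{z^m(\ell+m\ln2)^m}{m!}\le e^{y\ell}\sum_{m\ge0}\Big(\frac{z2^y}y\Big)^m .$$
For $z<\frac12$, take $y=z/(1-z)<1$. Then $z2^y<z(1+y)=y$, so the series converges and $\psi(z)\le z/(1-z)$. Integrating proves the claim. ∎

### C. Proof of Lemma 3

The system is a Markov chain with bounded rates. It is irreducible on the states reachable from the empty state, and finitely many states have any given value of $Q$.

Suppose that $\alpha=1$. Each server's queue is dominated by an M/M/1 queue of load $\lambda_1+\lambda<1$. Some server holds the oldest class-$i$ job, and hence all class-$i$ jobs. So $Q$ is at most twice the longest queue. This gives positive recurrence and $\mathbb P(Q\ge x)\le n(\lambda_1+\lambda)^{x/2}$.

Now let $\alpha<1$, and fix $v$ with $\max\{1,\lambda\}<v<1/\alpha$. Put
$$L=(\ln n)^{1/4},\qquad\varepsilon=\frac{v-\lambda}2,\qquad K=1+\frac{2(\lambda_1+2)}\varepsilon,\qquad H=K(\lambda+1)+\lambda_1+2,$$
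and let $W=KQ_2+Q_1$. Let $E$ be the event that at least $vk_2+cn$ servers are regular on $[0,L]$, and that in every subinterval each class's arrival count exceeds its mean by at most $d=L^{3/5}$. This event is independent of the initial state, and $\mathbb P(E)\to1$.

We claim that, for large $n$, if $W(0)\ge(K\varepsilon+H)L$, then $W(L)\le W(0)-L$ on $E$.

If at least $HL$ hot jobs leave, the claim follows from the choice of $H$. Otherwise, by (2), at least $vk_2$ servers are clean and regular. There are two cases.

- If $Q_2(0)\ge\varepsilon L$, Lemma 1 gives $Q_2(L)\le Q_2(0)-\varepsilon L/2$. The claim follows from the choice of $K$.
- If $Q_2(0)<\varepsilon L$, then $Q_1(0)\ge HL$, so some hot job stays throughout the window. Fewer than $k_1$ servers have read it, and all others are always busy. Counting cold reads gives $(vk_2-k_1)(L-d)\le k_2(\varepsilon L+\lambda L+d)$. This is impossible for large $n$, because $v>\lambda+\varepsilon$.

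In every case $W(L)-W(0)\le\Delta$, where $\Delta$ is $K$ times the number of arrivals in the window. Moreover $\mathbb Ee^{2\Delta/L}\le C$. Applying Cauchy–Schwarz on the complement of $E$, we get, for large $n$ and every initial state,
$$\mathbb E\,e^{W(L)/L}\le\tfrac12e^{W(0)/L}+C .$$
Foster's criterion gives positive recurrence and the stationary bound $\mathbb Ee^{W/L}\le2C$. Since $Q\le W$, the lemma follows. ∎

### D. Proof of Theorem 1 for Non-Preemptive Priority

*1) Upper bound.* Tag a hot job. No server starts a cold sub-task while it holds the tagged job. So the conditional bounds $2(Q+1)$ and (5) of Section V-B still hold.

While the tagged job is present, any server that has ticked twice since its arrival has read a fragment of it or of an older hot job. The job has therefore left by the time $m=(Q+1)k_1$ servers have ticked twice.

Suppose that $Q\le(\ln n)^{4/3}$, so that $m\le n/2$. The time of a server's second tick has cumulative hazard $t-\ln(1+t)\ge t^2/(2+2t)$. The $m$th smallest of these $n$ times is thus at most $2Y+\sqrt{2Y}$, where $Y$ is the $m$th smallest of $n$ independent unit exponentials. Since $\mathbb EY\le2m/n$, its mean is at most $C\sqrt{(Q+1)/N}$.

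Combining this with (5) and Lemma 3 gives
$$NT_{\text{N-PQ}}\le C(\ln n)^{4/3}\,\mathbb E\min\{n/F,\sqrt N\}+o(1).$$
Apply (6) with $M=\sqrt N$.

*2) Lower bound.* Let $t=1/(4\sqrt N)$. Run the stationary system together with a copy that receives a tagged hot job at time $0$. Use the same arrivals and clocks for both.

Except with probability at most $2(\lambda_1+\lambda)t$, the stationary system has no arrival or departure in $(0,t]$. Suppose that this is so. Until time $t$ or the first departure in the copy, each server of the copy works through its original list with the tagged job inserted. Every other fragment is therefore read no earlier than in the stationary system. Hence, up to time $t$, no other job leaves the copy before the tagged job.

A server can then read the tagged job by time $t$ only if it is idle at time $0$ and ticks, or if it ticks twice. Given an initial state with $F<n/\sqrt N$, the expected number of such servers is at most
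$$Ft+nt^2/2\le k_1/2 .$$
By Markov's inequality,
$$T_{\text{N-PQ}}\ge t\Big(\tfrac12\mathbb P(F<n/\sqrt N)-2(\lambda_1+\lambda)t\Big).$$
By Theorem 2, and since $\Phi(\sqrt N)\to\infty$, the right side equals $\Phi(\sqrt N)^{1+o(1)}/N$. ∎

## References

[1] A. Kumar, R. Tandon and T. C. Clancy, "On the latency and energy efficiency of erasure-coded cloud storage systems," arXiv:1405.2833, 2014.

[2] G. Joshi, Y. Liu and E. Soljanin, "On the delay-storage trade-off in content download from coded distributed storage systems," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 5, 2014.

[3] P. Parag, A. Bura and J.-F. Chamberland, "Latency analysis for distributed storage," in *Proc. IEEE INFOCOM*, 2017.

[4] C. Gao, S. Iravani and O. Perry, "Stability of fork-join systems with redundancy and heterogeneous servers," arXiv:2609.09237, 2026.

[5] V. Aggarwal and T. Lan, "Modeling and optimization of latency in erasure-coded storage systems," arXiv:2005.10855, 2020.

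[6] R. Nelson and A. N. Tantawi, "Approximate analysis of fork/join synchronization in parallel queues," *IEEE Trans. Comput.*, vol. 37, no. 6, pp. 739–743, 1988.

[7] F. Baccelli, A. M. Makowski and A. Shwartz, "The fork-join queue and related systems with synchronization constraints: stochastic ordering and computable bounds," *Adv. Appl. Probab.*, vol. 21, no. 3, pp. 629–660, 1989.

[8] D. Schol, M. Vlasiou and B. Zwart, "Large fork-join queues with nearly deterministic arrival and service times," arXiv:1912.11661, 2019.

[9] H. Wang, J. Li, Z. Shen and Y. Zhou, "Approximations and bounds for $(n,k)$ fork-join queues: a linear transformation approach," arXiv:1707.08860, 2017.

[10] W. Wang, M. Harchol-Balter, H. Jiang, A. Scheller-Wolf and R. Srikant, "Delay asymptotics and bounds for multi-task parallel jobs," arXiv:1710.00296, 2017.

[11] A. Stolyar, "Parallel server systems with cancel-on-completion redundancy," arXiv:2105.14143, 2021.

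[12] B. Mallein and P. Miłoś, "Brownian motion and random walk above quenched random wall," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 54, no. 4, pp. 1877–1916, 2018.

[13] R. P. Stanley and J. Pitman, "A polytope related to empirical distributions, plane trees, parking functions, and the associahedron," *Discrete Comput. Geom.*, vol. 27, 2002.

[14] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[15] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.
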